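\documentclass[11pt,letterpaper]{article}

\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\card}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\miss}{miss}

\begin{document}

\begin{flushleft}
{\LARGE \textbf{Deterministic Fault-Tolerant MST Sparsification\\in the Congested Clique}\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\paragraph{Abstract.} We show that, in a constant number of deterministic rounds of the congested clique, a simple $n$-vertex graph with $O(\log n)$-bit weights can be reduced to $O((f+1)n)$ edges so that a minimum spanning forest of the surviving graph is retained after \emph{any} $f$ vertices or edges fail. The size is optimal in the worst case, the number of rounds does not depend on $f$, and one execution handles all $0\le f\le n$. Earlier constant-round MST algorithms give the case $f=0$. As a consequence, $k$-vertex-connectivity and $k$-edge-connectivity certificates with $O(kn)$ edges can be computed deterministically in constant rounds for every $k$. The algorithm makes use of the unrestricted local computation that the model allows.

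\section{Introduction}

\paragraph{MST in the congested clique.} In the \emph{congested clique}, the $n$ vertices of an input graph act as computing nodes, and each initially knows its incident edges. Every ordered pair of nodes can exchange an $O(\log n)$-bit message per round, and local computation is free. Lotker et al.~\cite{lotker} introduced the model and computed a minimum spanning tree (MST) in $O(\log\log n)$ deterministic rounds. Randomised algorithms then reached $O(\log\log\log n)$~\cite{hegeman}, $O(\log^* n)$~\cite{logstar} and $O(1)$ rounds~\cite{jn}.

Korhonen~\cite{korhonen} proved that $O(k)$ deterministic rounds suffice to find a set of $O(n^{1+1/2^k})$ edges containing a minimum spanning forest (MSF). Building on this, Nowicki~\cite{nowicki} computed the MSF itself in $O(1)$ deterministic rounds. For preserving one forest, both the size and the number of rounds are therefore settled up to constant factors.

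\paragraph{Fault-tolerant sparsification.} We strengthen what the sparse subgraph preserves. For a set $X$ of vertices and edges, let $G-X$ be the graph obtained by deleting them.

\begin{theorem}\label{thm}
Let $G=(V,E)$ be a simple undirected $n$-vertex graph with $O(\log n)$-bit integer weights. There is a deterministic $O(1)$-round congested clique algorithm, with unrestricted local computation, that finds edge sets $E_0\subseteq E_1\subseteq\dots\subseteq E_n\subseteq E$ such that for every $f$,
\begin{enumerate}
\item $\card{E_f}=O((f+1)n)$, and
\item $E_f$ contains a minimum spanning forest of $G-X$ for every $X\subseteq V\cup E$ with $\card X\le f$.
\end{enumerate}
Each node learns which of these sets contain each of its incident edges. The hidden constants do not depend on $f$.
\end{theorem}

Taking $f=0$ recovers the size and round bounds of~\cite{korhonen,nowicki}. The size bound is tight. For $f+1\le n/2$, each edge of $K_{f+1,n-f-1}$ becomes a bridge when the other $f$ vertices of the small side fail, so at least $(f+1)n/2$ edges must be kept.

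If $\card X<k$, then $G-X$ and $(V,E_{k-1})-X$ have the same components. Thus $E_{k-1}$ is a sparse certificate, in the sense of Nagamochi and Ibaraki~\cite{ni}, for both $k$-vertex-connectivity and $k$-edge-connectivity. Moreover, all nodes can learn $E_f$ in $O(f+1)$ rounds~\cite{lenzen}, after which they can recompute the MSF for any given set of $f$ failures without communicating. Doing so for $f=1,2,4,\dots$ until a vertex cut of size at most $f$ appears determines the vertex connectivity $\kappa$ of $G$ in $O(\kappa+1)$ deterministic rounds.

Distributed fault-tolerant MST structures have been studied in general networks for a single failing edge~\cite{gp} or vertex~\cite{flocchini}. If only edges can fail, removing $f+1$ successive forests with Nowicki's algorithm gives the optimal size in $O(f+1)$ rounds. For many vertex failures, the closest work we know is that of Parter~\cite{parter}. Her fault-tolerant spanners give $k$-vertex-connectivity certificates with $\widetilde O(kn)$ edges in the weaker CONGEST model, in polylogarithmically many randomised rounds or $\widetilde O(k)$ deterministic rounds. We know of no earlier constant-round construction of such certificates with $O(kn)$ edges for general $k$, even with randomisation.

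\paragraph{Techniques.} In Korhonen's algorithm, a node collects $O(n)$ edges and discards those that are redundant within its collection. With $f$ failures, an edge can be redundant only if both endpoints have degree above $f$. A collection of $O(n)$ edges has only $O(n^2/f^2)$ such edges, so this approach stalls when $f\gg\sqrt n$.

We instead let a node collect a sparse sample and find in it a hierarchy of vertex sets that no small vertex cut can split into two large parts. An edge of the full graph is redundant if both endpoints have many lighter edges into one such set. This test is sound for every sample. Since hierarchies have short descriptions, a suitably chosen sample also makes the test discard most edges.

Several ingredients are borrowed. Filtering a graph by a sample follows Karger, Klein and Tarjan~\cite{kkt}, and our sample is built by the merge-and-reduce method for $\varepsilon$-approximations~\cite{matousek}. Unbreakable sets come from parameterised algorithms~\cite{cygan}, and the counting in Lemma~\ref{lem:hierarchy} resembles the proof of Mader's theorem on highly connected subgraphs~\cite{mader}. The voting scheme of Lemma~\ref{lem:vote} adapts that of Bodwin, Dinitz and Robelle~\cite{bdr}; see also~\cite{dk}. For small $f$ we finish by combining it with Nowicki's algorithm. Our local computations use exhaustive search, and we have not optimised any constants.

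\section{Fault-Tolerant MST Sparsification}

We assume that $n$ is sufficiently large. After breaking ties by the endpoints, the weights $w(e)$ are distinct integers in $\{1,\dots,W\}$ with $W=n^{O(1)}$. For a subgraph $H$, let $H_{<\tau}$ consist of all vertices of $H$ and its edges of weight less than $\tau$. A \emph{word} is $O(\log n)$ bits. We use two known deterministic algorithms.
\begin{itemize}
\item \emph{Routing} (Lenzen~\cite{lenzen}). If each node is the source and the destination of $O(n)$ words, all of them can be delivered in $O(1)$ rounds. In particular, a total of $O(n)$ words can be \emph{published}, that is, made known to all nodes.
\item \emph{MSF} (Nowicki~\cite[Corollary~2.4]{nowicki}). The MSF of a graph with $n$ vertices and $m$ edges can be computed in $O(1)$ rounds by $O(1+m/n)$ machines, each of which stores, sends and receives $O(n)$ words per round. By routing, disjoint teams of nodes can run such computations simultaneously.
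\end{itemize}
We can also count and consecutively number the elements of up to $n$ distributed collections in $O(1)$ rounds: node $h$ gathers the local counts for collection $h$ and returns prefix sums. This is how we spread a collection evenly over nodes or cut it into chunks.

\begin{definition}
An edge $uv$ of a graph $H$ is \emph{$k$-critical in $H$} if there is a set $X\subseteq V(H)\setminus\{u,v\}$ with $\card X\le k$ such that $u$ and $v$ lie in different components of $H_{<w(uv)}-X$. A set $D\subseteq E$ is \emph{$f$-safe} if it contains every edge that is $f$-critical in $G$.
\end{definition}

The $0$-critical edges of a graph form its MSF. More generally, suppose that $uv$ is in the MSF of $G-X$, where $X\subseteq V\cup E$ and $\card X\le f$. Then $G-X$ has no path of lighter edges from $u$ to $v$. As $G$ is simple, we can replace each edge of $X$ by one of its endpoints outside $\{u,v\}$, which shows that $uv$ is $f$-critical. It therefore suffices to find small $f$-safe sets.

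\paragraph{Blocks.} Let $2\le s\le n$ be an integer and let $L=\lceil 6s\ln n\rceil$. There are $L$ partitions of $V$ into $s$ nonempty classes of size at most $\lceil n/s\rceil$ such that any two distinct vertices share a class in at most $2L/s$ partitions. Indeed, in a uniformly random balanced partition they share a class with probability at most $(\lceil n/s\rceil-1)/(n-1)\le 1/s$. For $L$ independent partitions, the Chernoff bound shows that a given pair violates the condition with probability at most $e^{-L/(3s)}\le n^{-2}$. All nodes use the lexicographically first valid family.

Let $D\subseteq E$. For each partition $\{S_1,\dots,S_s\}$ in the family and each $i\le j$, form the graph with vertex set $S_i\cup S_j$ and those edges of $D$ that have one endpoint in $S_i$ and the other in $S_j$. We call these graphs the \emph{$s$-blocks} of $D$. Each edge of $D$ lies in exactly $L$ blocks, and each vertex lies in exactly $Ls$ blocks.

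\begin{lemma}\label{lem:vote}
Let $f\ge1$ and let $D$ be $f$-safe. Suppose that each $s$-block $Q$ of $D$ selects a set $K_Q\subseteq E(Q)$ containing all edges that are $\lfloor 8f/s\rfloor$-critical in $Q$. Then the set $D'$ of edges selected by at least $L/2$ blocks is $f$-safe, and $\card{D'}\le \frac2L\sum_Q\card{K_Q}$.
\end{lemma}

\begin{proof}
The size bound is immediate. Let $uv$ be $f$-critical in $G$, as witnessed by $X$; then $uv\in D$. A vertex of $X$ belongs to a block containing the edge $uv$ only if it shares a class with $u$ or $v$ in that partition. This happens at most $4L/s$ times. Hence the $L$ blocks containing $uv$ have on average at most $4f/s$ vertices of $X$, and at least half of them have at most $\lfloor 8f/s\rfloor$. In each such block $Q$, the set $X\cap V(Q)$ witnesses that $uv$ is $\lfloor 8f/s\rfloor$-critical, so $Q$ selects $uv$.
\end{proof}

From now on, let
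\[ q=\bigl\lceil n^{1/100}\bigr\rceil . \]
Our main lemma sparsifies many blocks at once. It is proved in Section~\ref{sec:blocks}.

\begin{lemma}\label{lem:main}
Let $Q_1,\dots,Q_N$ be subgraphs of $G$, where $N\le q^4$. Suppose that each $Q_h$ has a globally known nonempty vertex set $R_h$ with $\card{R_h}\le 4n/q$, and a globally known integer parameter $k_h\ge q^4$. Suppose also that the endpoints of each edge know a \emph{record} of $O(1)$ words, from which any node can tell the edge, its weight, and which graphs $Q_h$ contain it.

Then in $O(1)$ deterministic rounds we can compute sets $K_h\subseteq E(Q_h)$ such that $K_h$ contains all edges that are $k_h$-critical in $Q_h$, and
\[ \card{K_h}\le 13k_h\card{R_h}+q^{-1/3}\card{E(Q_h)} . \]
For each edge, one node learns which sets $K_h$ contain it, and each node has this role for $O(n)$ edges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
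For every power of two $f\le 2n$, we compute an $f$-safe set $D_f$ of size $O(fn)$. For $0\le f\le n$, we then take $E_f$ to be the union of the sets $D_{f'}$ with $f'\le\max\{1,2f\}$. These sets are nested, and $E_f$ is $f$-safe and has size $O((f+1)n)$. Let $f_0$ be the least power of two that is at least $q^5$.

First consider all $f\ge f_0$ together, starting from $D_f=E$. In one \emph{pass}, we apply Lemma~\ref{lem:main} to the $q$-blocks of all these sets, giving the blocks of $D_f$ the parameter $\lfloor 8f/q\rfloor\ge q^4$. There are $O(q^3\log^2n)\le q^4$ blocks, each with at most $2\lceil n/q\rceil\le 4n/q$ vertices. The record of an edge consists of its endpoints, its weight and one membership bit for each $D_f$. The node that learns the outcome for an edge counts the votes of Lemma~\ref{lem:vote} and sends the new membership bits to the endpoints. This replaces $D_f$ by an $f$-safe set of size at most
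\[ \frac2L\Bigl(13\cdot\frac{8f}{q}\cdot Lqn+q^{-1/3}L\card{D_f}\Bigr)=208fn+2q^{-1/3}\card{D_f} . \]
After $300$ passes, $\card{D_f}\le 416fn+2^{300}q^{-100}n^2=O(fn)$.

Next consider all $f<f_0$ together. The set $D=D_{f_0}$ is $f$-safe and has $O(q^5n)$ edges. We apply Lemma~\ref{lem:vote} to $D$ with $s=9f$. Since $\lfloor 8f/s\rfloor=0$, each block may select its MSF. This gives an $f$-safe set $D_f$ of size at most $\frac2L\cdot Lsn=18fn$.

To implement this step, number the edges of $D$ and spread them evenly, $O(q^5)$ per node. Over all $f<f_0$ there are $O(q^{15}\log n)$ blocks. As $q^{20}\log n=o(n)$, each block can have its own team of $\Theta(q^5)$ nodes. For each of the $O(q^5\log n)$ blocks containing edge number $i$, send that edge to member $\lceil i/n\rceil$ of the block's team. Each node sends $O(q^{10}\log n)$ words and receives $O(n)$. The teams run Nowicki's algorithm, treating their blocks as graphs on $V$. The results return along the same routes, the votes are counted, and the endpoints are informed.
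\end{proof}

\section{Sparsifying the Blocks}\label{sec:blocks}

It remains to prove Lemma~\ref{lem:main}. We first describe the structure that a node extracts from a sample, then the test that discards edges, and finally the choice of the sample and the communication.

Let $H$ be a graph on vertex set $R$, and let $k\ge1$ be an integer. A \emph{$k$-separation} of $H$ is a partition $(A,X,B)$ of $R$, with empty parts allowed, such that $\card X\le k$ and no edge joins $A$ to $B$. A set $T\subseteq R$ is \emph{$k$-unbreakable in $H$} if every $k$-separation satisfies $\card{T\cap A}<2k$ or $\card{T\cap B}<2k$.

\begin{definition}
A \emph{hierarchy} on a nonempty set $R\subseteq V$ consists of
\begin{itemize}
\item a set $\Lambda$ of \emph{leaves}, with nonempty \emph{bags} $T_a\subseteq R$ for $a\in\Lambda$, such that $\bigcup_a T_a=R$ and $\sum_a\card{T_a}\le2\card R$;
\item a symmetric function $\lambda\colon\Lambda^2\to\{0,\dots,W\}$ such that $\lambda(a,a)=0$ and $\lambda(a,c)\le\max\{\lambda(a,b),\lambda(b,c)\}$ for all $a,b,c$.
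\end{itemize}
A \emph{token} of a vertex $u$ is a pair $(u,a)$ with $u\in T_a$. For $\tau\in\{1,\dots,W\}$, let
\[ T_a(\tau)=\bigcup_{b\,:\,\lambda(a,b)<\tau}T_b . \]
An edge $uv$ with $u,v\in R$ is \emph{covered} if there are tokens $(u,a)$ and $(v,b)$ with $\lambda(a,b)<w(uv)$. Otherwise it is \emph{missed}. We write $\miss(F)$ for the number of missed edges in a set $F$.
\end{definition}

\begin{lemma}\label{lem:hierarchy}
Let $H$ be a subgraph of $G$ with nonempty vertex set $R$, and let $k\ge1$. There is a hierarchy on $R$ with at most $\max\{1,\card R/k\}$ leaves such that $\miss(E(H))\le\card R$, and $T_a(\tau)$ is $k$-unbreakable in $H_{<\tau}$ for all $a$ and $\tau$. Its function $\lambda$ can be stored in $O(\card\Lambda)$ words.
\end{lemma}

\begin{proof}
We grow a binary tree of sets from the root $R$, in stages $\tau=W,W-1,\dots,1$. In stage $\tau$, as long as some current leaf $T$ is not $k$-unbreakable in $H_{<\tau}$, take a $k$-separation $(A,X,B)$ witnessing this. Give $T$ the label $\tau$ and the two children $T\setminus A$ and $T\setminus B$.

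Each child has at least $2k$ vertices, and their sizes sum to at most $\card T+k$. Hence the sum of $\card T-k$ over the current leaves never increases, and stays below $\card R$. After the first split, each leaf $T$ contributes at least $\max\{k,\card T/2\}$ to this sum. The process therefore ends with at most $\max\{1,\card R/k\}$ leaves, of total size at most $2\card R$. These are the bags.

For $a\ne b$, let $\lambda(a,b)$ be the label of their lowest common ancestor. Labels do not increase away from the root, so $\lambda$ satisfies the required inequality, and the labelled tree represents it in $O(\card\Lambda)$ words. Two final leaves $a,b$ descend from the same current leaf at the end of stage $\tau$ exactly when $\lambda(a,b)<\tau$. Since each split set is the union of its children, that current leaf is $T_a(\tau)$. Thus $T_a(\tau)$ is $k$-unbreakable in $H_{<\tau}$.

Finally, let $uv\in E(H)$ have weight $\tau$. Every split before stage $\tau$ uses a separation of a graph containing $uv$. So at the start of stage $\tau$, some current leaf contains both $u$ and $v$. If this stage makes no split, then $uv$ is covered. There are fewer than $\card R$ splits and the weights are distinct, so at most $\card R$ edges of $H$ are missed.
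\end{proof}

\paragraph{Discarding edges.} Let $H\subseteq Q$ be subgraphs of $G$ on the same vertex set $R$, and take the hierarchy that Lemma~\ref{lem:hierarchy} gives for $H$ and $k$. For a token $(u,a)$, let $c(u,a,\tau)$ be the number of neighbours of $u$ in $Q_{<\tau}$ that belong to $T_a(\tau)$. Note that this count uses $Q$, and not just $H$. A \emph{threshold} for the token is a value $t(u,a)\in\{1,\dots,W,\infty\}$ such that, for all $\tau\in\{1,\dots,W\}$,
\begin{equation}\label{eq:threshold}
\tau\ge t(u,a)\ \Rightarrow\ c(u,a,\tau)\ge3k,
\qquad
\tau<t(u,a)\ \Rightarrow\ c(u,a,\tau)<6k .
\end{equation}

\begin{lemma}\label{lem:filter}
Given thresholds for all tokens, discard an edge $uv$ of $Q$ if there are tokens $(u,a)$ and $(v,b)$ with
\[ \lambda(a,b)<w(uv),\qquad t(u,a)\le w(uv),\qquad t(v,b)\le w(uv). \]
Then no edge that is $k$-critical in $Q$ is discarded, and at most $12k\card R+\miss(E(Q))$ edges remain.
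\end{lemma}

\begin{proof}
Suppose that $uv$ is discarded because of the tokens $(u,a)$ and $(v,b)$. Put $\tau=w(uv)$ and $T=T_a(\tau)=T_b(\tau)$. Assume that $X$ witnesses that $uv$ is $k$-critical in $Q$. Let $A$ be the component of $u$ in $Q_{<\tau}-X$, and let $B=R\setminus(A\cup X)$, so that $v\in B$. Then $(A,X,B)$ is a $k$-separation of $Q_{<\tau}$, and hence of $H_{<\tau}$. In $Q_{<\tau}$, the vertex $u$ has at least $3k$ neighbours in $T$, and they all lie in $A\cup X$. Thus $\card{T\cap A}\ge2k$. Likewise $\card{T\cap B}\ge2k$, contradicting the unbreakability of $T$.

Now consider a covered edge $uv$ that remains, and fix tokens $(u,a)$ and $(v,b)$ that cover it. One of them, say $(u,a)$, has threshold greater than $w(uv)$. Charge the edge to this token, and observe that $v\in T_a(w(uv))$. Let $ux_1,\dots,ux_j$ be all edges charged to $(u,a)$, in increasing order of weight, and put $\tau=w(ux_j)$. The sets $T_a(\cdot)$ are increasing, so $x_1,\dots,x_{j-1}$ are all counted in $c(u,a,\tau)$. Since $\tau<t(u,a)$, we get $j-1<6k$. Each of the at most $2\card R$ tokens is thus charged at most $6k$ times.
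\end{proof}

\paragraph{Choosing the sample.} We need a graph $H$ that fits in one node and for which $\miss(E(Q))$ is small. Since the hierarchy depends on $H$, we choose $H$ to be representative for all hierarchies at once.

\begin{lemma}\label{lem:thin}
There is a constant $C$ with the following property. Let $F\subseteq E$ be a set of edges with endpoints in $U\subseteq V$, and let $0<p\le1$. Then there is $F'\subseteq F$ with $\card{F'}\le2p\card F$ such that every hierarchy on a set $R\supseteq U$ satisfies
\[ \miss(F)\le\frac2p\miss(F')+\frac Cp\,y\log n , \]
where $y$ is the total number of its tokens that belong to vertices of $U$.
\end{lemma}

\begin{proof}
We may assume $F\ne\emptyset$, so that $1\le y\le2n$. The set $M$ of missed edges of $F$ is determined by the vertices of the $y$ tokens and by the values of $\lambda$ between their leaves. View these values as weights on the complete graph on the tokens, and take a minimum spanning tree. Each value equals the largest weight on the corresponding tree path: it is at most that weight by the inequality for $\lambda$, and at least that weight by minimality of the tree. So for given $y$, there are at most $n^y y^y(W+1)^y\le Z^y$ possible sets $M$, where $Z=2n^2(W+1)=n^{O(1)}$.

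Include each edge of $F$ in $F'$ independently with probability $p$. If $p\card M\ge8y\ln(4Z)$, the Chernoff bound gives
\[ \Pr\bigl[\card{M\cap F'}<p\card M/2\bigr]\le e^{-p\card M/8}\le(4Z)^{-y} . \]
Over all $y$ and all such $M$, these probabilities sum to at most $\sum_{y\ge1}4^{-y}=1/3$. By Markov's inequality, $\card{F'}>2p\card F$ has probability at most $1/2$. Some $F'$ therefore avoids all these events. For this choice, every hierarchy satisfies $\card M\le\frac2p\card{M\cap F'}$ or $\card M<\frac8p y\ln(4Z)$.
\end{proof}

There are finitely many hierarchies up to renaming the leaves, so a node that knows $F$ can find $F'$ by exhaustive search. We call this \emph{thinning $F$ at rate $p$}. In the rest of the section, $g=\lfloor\sqrt n\rfloor$, and we assign to each pair $(i,j)\in\{1,\dots,g\}^2$ a distinct node, called \emph{cell} $(i,j)$.

\begin{lemma}\label{lem:sample}
Under the assumptions of Lemma~\ref{lem:main}, in $O(1)$ deterministic rounds each node $h\le N$ can learn a subgraph $H_h\subseteq Q_h$ on $R_h$ such that every hierarchy on $R_h$ with $\miss(E(H_h))\le\card{R_h}$ satisfies
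\[ \miss(E(Q_h))\le\card{R_h}+q^{-1/3}\card{E(Q_h)} . \]
\end{lemma}

\begin{proof}
We process all $h$ simultaneously, writing $R=R_h$ and $m=\card{E(Q_h)}$. For each $h$ we construct edge sets $F_0\supseteq F_1\supseteq\dots\supseteq F_r$.

The purpose of $F_0$ is to make the total size of all graphs small enough to route. Partition $V$ into groups $V_1,\dots,V_g$ of size at most $\lceil n/g\rceil$. For $i\le j$, send the $O(n)$ records of the edges between $V_i$ and $V_j$ to cell $(i,j)$. Compute and publish the number of edges of each $Q_h$. Call $Q_h$ \emph{dense} if $m>n^{1.9}$, and \emph{sparse} otherwise.

If $Q_h$ is dense, each cell $(i,j)$ thins its share of $E(Q_h)$ at rate $n^{-0.1}$, with $U=R\cap(V_i\cup V_j)$. Let $F_0$ be the union of the results. Then $\card{F_0}\le2n^{-0.1}m\le n^{1.9}$, and each cell holds $O(n^{0.9})$ edges of $F_0$. Each token is counted in $g$ cells, so every hierarchy on $R$ satisfies
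\begin{equation}\label{eq:dense}
\miss(E(Q_h))\le2n^{0.1}\miss(F_0)+O(n^{1.6}\log n).
\end{equation}
If $Q_h$ is sparse, let $F_0=E(Q_h)$. At most $Nn^{1.9}$ edges belong to some sparse graph, and we spread copies of their records evenly over the nodes. Each node is now responsible for $O(N^2n^{0.9})=O(n)$ pairs $(h,e)$ with $e$ in the set $F_0$ of $Q_h$.

As long as $\card{F_i}>n$, cut $F_i$ into at most $2\card{F_i}/n$ chunks of at most $n$ edges. Over all $h$ there are at most $2Nn^{0.9}\le n$ chunks, so we can route each to its own node. That node thins the chunk at rate $1/(2\sqrt q)$, with $U=R$. Let $F_{i+1}$ be the union of the results. Since $\card{F_{i+1}}\le\card{F_i}/\sqrt q$, we reach a set $F_r$ of at most $n$ edges after $r\le180$ steps. Send it to node $h$, and let $H_h=(R,F_r)$. In every step each node sends and receives $O(n)$ words.

Fix a hierarchy on $R$ with $\miss(F_r)\le\card R$, and put $\eta=(\log n)/\sqrt q$. The hierarchy has at most $8n/q$ tokens. Summing Lemma~\ref{lem:thin} over the chunks of $F_i$ gives, for $i<r$,
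\begin{equation}\label{eq:step}
\miss(F_i)\le4\sqrt q\,\miss(F_{i+1})+32C\eta\card{F_i}.
\end{equation}
If $r\ge1$, then $\card{F_{r-1}}>n$, so $4\sqrt q\,\miss(F_r)\le16n/\sqrt q\le16\eta\card{F_{r-1}}$. Hence $\miss(F_{r-1})\le(16+32C)\eta\card{F_{r-1}}$. Furthermore, by~\eqref{eq:step}, a bound $\miss(F_{i+1})\le\beta\eta\card{F_{i+1}}$ implies $\miss(F_i)\le(4\beta+32C)\eta\card{F_i}$. As $r$ is bounded by a constant, we obtain
\[ \miss(F_0)\le\card R+O(\eta\card{F_0}), \]
which also holds if $r=0$.

For sparse $Q_h$, this says that $\miss(E(Q_h))\le\card R+O(\eta m)$. For dense $Q_h$, inequality~\eqref{eq:dense} gives
\[ \miss(E(Q_h))\le2n^{1.1}+O(\eta m)+O(n^{1.6}\log n)=O(\eta m). \]
Since $\eta=o(q^{-1/3})$, the claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The algorithm has four steps. Every token is tagged with the index $h$ of its hierarchy.
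\begin{enumerate}
\item \emph{Build the hierarchies.} Node $h$ obtains $H_h$ by Lemma~\ref{lem:sample} and applies Lemma~\ref{lem:hierarchy} to it with $k=k_h$. As $k_h\ge q^4$, the total number of leaves is at most $q^4(1+4n/q^5)=O(n/q)$. We can therefore publish all the functions $\lambda$. Node $h$ also sends each token $(u,a)$ to $u$. It sends at most $2n$ tokens. A vertex has at most one token per leaf, so it receives $O(n/q)$ tokens. In total there are at most $8q^3n$ tokens.

\item \emph{Distribute edges and tokens.} The vertices publish their numbers of tokens. Sort them by decreasing number of tokens, and deal them cyclically into new groups $V_1,\dots,V_g$, each of size at most $\lceil n/g\rceil$. Apart from the first vertex of a group, each of its vertices has at most the average number of tokens of the $g$ consecutive vertices ending with it, and these intervals are disjoint. So each group has $O(n/q)+8q^3n/g=O(n/q)$ tokens.

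For every ordered pair $(i,j)$, send the $O(n)$ records of the edges between $V_i$ and $V_j$ to cell $(i,j)$. Spread the tokens of $V_i$ evenly over the cells of row $i$, and call the cell that receives a token its \emph{owner}. Each owner has $O(n/(qg))$ tokens, and forwards them to all cells of row $i$ and column $i$. In doing so, each cell sends and receives $O(n/q)$ words. Cell $(i,j)$ now knows all tokens of $V_i\cup V_j$.

\item \emph{Compute thresholds.} Consider a token $(u,a)$ of hierarchy $h$, with $u\in V_i$. For each $x\in V_j$ with $ux\in E(Q_h)$, cell $(i,j)$ computes
\[ \theta(x)=1+\max\Bigl\{w(ux),\ \min_{b\,:\,x\in T_b}\lambda(a,b)\Bigr\}. \]
The vertex $x$ is counted in $c(u,a,\tau)$ exactly when $\theta(x)\le\tau$. The cell sorts these values in nondecreasing order and reports the entries in positions $1,2,4,\dots$, together with their positions, to the owner of the token. Over all tokens, each cell sends and receives $O((n/q)\log n)=O(n)$ words.

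For a given $\tau$, the owner takes from each cell of its row the largest reported position whose entry is at most $\tau$, or $0$ if there is none. Let $\hat c(\tau)$ be the sum of these positions. Then $\hat c$ is nondecreasing, and $\hat c(\tau)\le c(u,a,\tau)\le2\hat c(\tau)$. The owner lets $t(u,a)$ be the least $\tau\in\{1,\dots,W\}$ with $\hat c(\tau)\ge3k_h$, or $\infty$ if there is none. This value satisfies~\eqref{eq:threshold}.

\item \emph{Discard edges.} The owners forward the thresholds in the same way as the tokens. For $i\le j$, cell $(i,j)$ now evaluates the test of Lemma~\ref{lem:filter} for each of its $O(n)$ edges, in every $Q_h$ containing that edge. Let $K_h$ be the set of edges that remain in $Q_h$.
\end{enumerate}
Each step takes $O(1)$ rounds. By Lemma~\ref{lem:filter}, the set $K_h$ contains all edges that are $k_h$-critical in $Q_h$. The hierarchy misses at most $\card{R_h}$ edges of $H_h$, so Lemmas~\ref{lem:filter} and~\ref{lem:sample} give
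\[ \card{K_h}\le12k_h\card{R_h}+\card{R_h}+q^{-1/3}\card{E(Q_h)}\le13k_h\card{R_h}+q^{-1/3}\card{E(Q_h)}. \qedhere \]
\end{proof}

\end{document}
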